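\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}

\title{Force and Motion Control of Undamped Planar\\ Flexible Manipulators Beyond Buckling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Force controllers for flexible manipulators usually need links that are stiff and damped enough to settle by themselves. This paper shows that redundancy can replace both properties. We consider planar arms in which motors alternate with three or more elastic joints, with their full undamped dynamics and a known, nondegenerate inertia. One smooth adaptive controller regulates force and position at any link stiffness, even under loads that buckle the arm when its motors are locked. The environment may be any unknown convex potential, from free space to a rigid wall with impacts, where the force converges in the mean. The task must be slow and must stay on a regular branch of the static inverse kinematics. The arm must start near rest, with the tip unloaded, in a posture without invariant zeros in which every spring of unknown stiffness is deflected. The key step, based on Ax's transcendence theorem, is that every regular self-motion of such an arm contains postures without invariant zeros. A small periodic self-motion then makes the internal dynamics stabilisable without disturbing the tip. As an application, a gravity-free arm of known stiffness, in a suitable posture, can press on a stiff wall with an arbitrarily large force.
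\end{abstract}

\maketitle

\section{Introduction}

Flexible manipulators are attractive for physical interaction because they are light and tolerate impacts. The same flexibility limits the force they can control. The motors are not collocated with the tip, so the torque-to-tip map is typically non-minimum phase \cite{Eppinger}. The links have little damping, and a soft arm that pushes hard enough buckles.

De Cos and Acosta \cite{deCos} asked for one smooth controller that regulates position and any reference force, in rigid and soft environments, with unknown link and contact stiffnesses and under rank conditions alone. Their planar arm alternates four motors with three undamped elastic joints. Their analysis uses a pseudo-static model, and so presumes that the deflections settle on an equilibrium.\footnote{It also leaves a gap. In the case $\boldsymbol\eta=\mathbf 0$ of \cite[Theorem~1]{deCos}, a vector is shown to lie in a nontrivial kernel and is then taken to be zero. Rest points at which the estimated Jacobian is singular are therefore not excluded. That theorem is not used here.} This presumption can fail in every posture that realises a given task (Proposition~\ref{pr:barrier}). The question is whether such tasks can be performed at all.

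Earlier work follows three main lines. i) Closed-loop inverse kinematics on the static model \cite{Siciliano,deCos,Perfetta} needs the deflections to be stable once the motors are positioned. ii) Energy shaping and collocated control \cite{Albu,Borja,Pustina} treat the full dynamics, but fix the unactuated shape only under conditions such as dominance of elasticity over the load. Unstable shapes are expressly left outside the recent framework \cite{Pustina}, and have been stabilised for particular systems without contact \cite{Gandhi}. iii) The self-motion of redundant flexible arms has been used to reduce vibration \cite{Nguyen,Kim}, and the controllability of vibration is known to depend on the posture \cite{Konno}. Stability through contact transitions is studied in \cite{Heck}, with a switched controller. We know of no result that regulates the force of a nonlinear flexible arm beyond buckling, without damping and uniformly in the contact stiffness.

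The contributions, all for planar alternating arms with at least three elastic joints and nondegenerate inertia, are as follows.
\begin{itemize}
\item[C1.] Every regular equilibrium is a limit of equilibria with the same tip position and force and with no invariant zeros (Theorem~\ref{th:zeros}). No genericity is required of the stiffnesses, the force or gravity.
\item[C2.] One smooth adaptive controller performs slow missions on a regular branch of the static inverse kinematics, at any link stiffness and in any convex environment (Theorem~\ref{th:main}, Corollary~\ref{co:mission}). The branch need not be stable. The result is not global: the arm starts near rest, in a posture without zeros in which the springs of unknown stiffness are deflected.
\item[C3.] Without gravity and with known stiffness, there are postures from which arbitrarily large forces can be regulated, although above an explicit force every locked posture for the task is unstable (Propositions~\ref{pr:barrier} and~\ref{pr:any}).
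\end{itemize}
Ax's theorem was brought into kinematics in \cite{Abban}, to study helical joints. Here it is the linear springs that tie angles to their exponentials. The controller combines operational-space control \cite{Khatib}, Coron's return method \cite{Coron} along a quasi-static path \cite{CoronTrelat}, and Gramian feedback \cite{Cheng}.

Section~2 sets up the model and proves C1. Section~3 gives the controller and its stability analysis. Section~4 proves C3 and shows what fails without redundancy, and Section~5 concludes.

\noindent\textbf{Notation:} Planar vectors are bold and are identified with complex numbers in Lemmas~\ref{le:fourbar} and~\ref{le:dense}. The dot product is extended bilinearly to $\Cx^2$. The pseudo-inverse of $A$ is $A^+$, and $\tilde k=\hat k-k$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

\section{Background and framework}

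The arm is a planar chain of $n=2M+1$ rigid segments with absolute angles $\theta\in\R^n$; put $\theta_0=0$. The $N=M+1$ angles $\gamma_i=\theta_{2i-1}-\theta_{2i-2}$ are actuated. The $M$ angles $\delta_i=\theta_{2i}-\theta_{2i-1}$ carry springs of stiffness $k_i>0$. Link $i\le M$ consists of segments $2i-1$ and $2i$, and link $N$ is segment $n$.

Segment $j$ has length $\ell_j$, mass $m_j>0$ and centroidal inertia $I_j>0$. Its centre of mass lies on its axis, at distance $r_j\in(0,\ell_j)$ from its inner joint. Put $\be_j=(\cos\theta_j,\sin\theta_j)$, $\bn_j=(-\sin\theta_j,\cos\theta_j)$ and
\[
\sigma_j=\frac{m_jr_j}{\ell_j}+\sum_{a>j}m_a,\qquad \mu_j=m_jr_j(\ell_j-r_j)-I_j .
\]
Then $\sigma_1>\dots>\sigma_n$. The inertia matrix has entries $B_{jj}=\ell_j^2\sigma_j-\mu_j$ and $B_{ja}=\ell_j\ell_a\sigma_a\,\bn_j\cdot\bn_a$ for $j<a$. We assume throughout that the inertia is \emph{nondegenerate}, meaning that all $\mu_j\ne0$. This holds for slender segments, since a line density $\rho$ gives $\mu_j=\int\rho(s)s(\ell_j-s)\,ds>0$.

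The tip is at $\bp(\theta)=\sum\ell_j\be_j$. Its Jacobian is $J$, and $J_\gamma$ is its Jacobian with respect to $\gamma$ at fixed $\delta$. The dynamics are those of \cite[Eq.~(2)]{deCos}:
\begin{equation}\label{eq:dyn}
B\ddot\theta+\mathcal C(\theta,\dot\theta)\dot\theta+\nabla U_k=E\tau-J^\top\bff,\qquad
U_k=\tfrac12\sum_i k_i\delta_i^2+\sum_j\ell_j\sigma_j\,\bg\cdot\be_j .
\end{equation}
Here $\gamma=E^\top\theta$, the gravity acceleration is $-\bg$ (possibly zero), and $\bff$ is the force applied to the environment. Define $R\in\R^{n\times M}$ by $(Rx)_j=x_{\lfloor j/2\rfloor}$, with $x_0=0$. Its range is $\ker E^\top$, the set of motions with locked motors.

\subsection{Force and motion modeling}

The environment is a proper, lower semicontinuous, convex potential $W:\R^2\to\R\cup\{\infty\}$. Examples are free space, the model $\bff=K_e(\bp-\bp_s)$ of \cite{deCos}, unilateral elastic walls, and rigid frictionless walls or corners.

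In a \emph{motion}, $\dot\theta$ is right-continuous with locally bounded variation, $\bff$ is a measure, and $W(\bp)$ is locally bounded. On every interval $(t_1,t_2]$ and for every continuous $\bq$ we require
\begin{equation}\label{eq:contact}
\int(\bq-\bp)\cdot\bff\le\int\big(W(\bq)-W(\bp)\big)\,dt,\qquad
W(\bp(t_2))-W(\bp(t_1))\le\int\dot\bp\cdot\bff .
\end{equation}
At an impact, $\dot\bp$ in the last integral is the mean of its two one-sided limits. With this convention the chain rule holds for quadratic forms \cite{Moreau}. For $W\in C^1$, \eqref{eq:contact} says that $\bff=\nabla W(\bp)$. For a rigid wall it admits every frictionless impact law that creates no energy. The results apply to all motions; existence for nonsmooth $W$ is not discussed.

\subsection{Equilibria and zeros}

An \emph{operating point} is a triple $\omega=(\bp,\bff,k)$. Its equilibria form the \emph{self-motion} $\mathcal S_\omega$, given by the pseudo-static model
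\begin{equation}\label{eq:static}
\bp(\theta)=\bp,\qquad k_i\delta_i+\sum_{j\ge2i}\ell_j\,\bF_j\cdot\bn_j=0\quad(1\le i\le M),\qquad \bF_j:=\bff+\sigma_j\bg .
\end{equation}
Let $H$ be the Hessian of $U_k+\bff\cdot\bp(\theta)$. For any posture, in equilibrium or not, call $\lambda\in\Cx$ a \emph{zero} if
\begin{equation}\label{eq:zero}
(\lambda B+H)Rx+J^\top\bw=0\quad\text{for some nonzero }(x,\bw)\in\Cx^M\times\Cx^2 .
\end{equation}
Call $\infty$ a zero if this holds with $B$ in place of $\lambda B+H$. At an equilibrium, the finite zeros are the squares of the invariant zeros from $\tau$ to $\bp$. A posture without zeros is \emph{zero-free}. Since $\Cx\cup\{\infty\}$ is compact, this is an open condition on $(\theta,\bff,k)$.

An equilibrium is \emph{regular} if $\bp\ne\mathbf 0$, all $|\delta_i|<\pi$, $\operatorname{rank}J_\gamma=2$, and neither $0$ nor $\infty$ is a zero. The last two are also rank conditions. The first says that the equations \eqref{eq:static} have independent differentials, so that $\mathcal S_\omega$ is locally an analytic manifold of dimension $M-1$. The second says that $J_I:=JB^{-1}E$ has rank two. Regularity does not require stability.

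\begin{thm}[Zero-free postures]\label{th:zeros}
Let $M\ge3$. For every $\bg$ and $\omega$, each regular point of $\mathcal S_\omega$ is a limit of zero-free points of $\mathcal S_\omega$.
\end{thm}

To prepare the proof, write $\xi=Rx$ and $\bu_j=\sum_{a<j}\ell_a\xi_a\bn_a$, and define
\[
\bG_1=\bw+\lambda\sum_a\ell_a\sigma_a\xi_a\bn_a,\qquad \bG_{j+1}=\bG_j-\lambda(\sigma_j-\sigma_{j+1})\bu_{j+1}.
\]
We use $(x,\bG_1)$ as unknowns in place of $(x,\bw)$, and note that $\bG_2=\bG_1$. Row $j$ of \eqref{eq:zero} reads
\begin{equation}\label{eq:row}
-\lambda\mu_j\xi_j+\ell_j\big(\bn_j\cdot\bG_j-\xi_j\,\be_j\cdot\bF_j\big)+(-1)^jk_i(x_i-x_{i-1})=0,\qquad i=\lceil j/2\rceil,
\end{equation}
where the last term is absent for $j=n$. Thus row $j$ involves only $\theta_1,\dots,\theta_j$. If $\bG_1=\mathbf 0$, the odd rows give $x=0$ by induction.

Suppose that link $i$ is straight, with direction $\be$ and normal $\bn$. Dividing its two rows by their lengths and subtracting gives
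\begin{equation}\label{eq:straight}
\frac{\mu_{2i}}{\ell_{2i}}(\lambda_i-\lambda)x_i=(P_i-\be\cdot\bF_{2i-1}+\lambda\beta_i)x_{i-1}+\lambda(\sigma_{2i-1}-\sigma_{2i})\,\bn\cdot\bu_{2i-1},
\end{equation}
where $\beta_i=\ell_{2i-1}(\sigma_{2i-1}-\sigma_{2i})-\mu_{2i-1}/\ell_{2i-1}$ and
\[
P_i=k_i\Big(\frac1{\ell_{2i-1}}+\frac1{\ell_{2i}}\Big),\qquad \lambda_i=\frac{\ell_{2i}}{\mu_{2i}}\,(P_i-\be\cdot\bF_{2i}).
\]

The first lemma is a form of the classical irreducibility of the four-bar curve.

\begin{lem}\label{le:fourbar}
Let $a,b,c>0$ and $\chi=|\bq-a\be-b\be'|^2-c^2$, a function of two unit vectors. Let $|\bq|$ avoid a certain finite set. If a complex function, affine in $\be$ and affine in $\be'$, vanishes at infinitely many zeros of $\chi$, then it is a constant multiple of $\chi$.
\end{lem}
\begin{proof}
Write $z,z'$ for $\be,\be'$ and put $h=(\bq-az)(\bar\bq-a/z)$. The polynomial $zz'\chi$ has bidegree $(2,2)$. As a quadratic in $z'$, it has coprime coefficients if $|\bq|\ne a$. Its discriminant is $z^2(h-(b+c)^2)(h-(b-c)^2)$, which has a simple root if $\bq\ne\mathbf0$ and $b+c\ne\big||\bq|\pm a\big|$. So $zz'\chi$ is irreducible. It therefore divides $zz'$ times the given function, whose bidegree is at most $(2,2)$.
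\end{proof}

The second lemma shows that, under load, the spring equations impose no algebraic constraint on the posture. We use Ax's theorem \cite[Theorem~3]{Ax} in the following form: \emph{if analytic germs $y_1,\dots,y_m$ are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\Cx(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ over $\Cx$ is at least $m$ plus the generic rank of their Jacobian.}

\begin{lem}\label{le:dense}
Let $M\ge3$, let $\bff$ and $\bg$ be not both zero, and let $\theta^0\in\mathcal S_\omega$ be regular. A trigonometric polynomial that vanishes on $\mathcal S_\omega$ near $\theta^0$ vanishes on $\{\bp(\theta)=\bp\}$ near $\theta^0$.
\end{lem}
\begin{proof}
Work with germs on $\mathcal S_\omega$ at $\theta^0$, and put $z_j=e^{\mathrm i\theta_j}$. Let $\mathcal L$ be the lattice of $a\in\mathbb Z^M$ for which $a\cdot\delta$ is constant, and let $l$ be its rank. Let $\rho$ be the generic rank of $d\delta$.

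By \eqref{eq:static}, the field $\Cx(z)$ contains $\delta_i$ as well as $e^{\mathrm i\delta_i}$. By Ax's theorem these generate a subfield of transcendence degree at least $M-l+\rho$. Adjoin $M-1-\rho$ of the $z_j$ whose differentials are independent modulo $d\delta$. Each raises the degree by one. Hence the Zariski closure $X\subset(\Cx^*)^n$ of the germ, which is irreducible, has dimension at least $2M-1-l=n-l-2$.

On the other hand, $X$ satisfies the two tip equations and the $l$ monomial equations given by a basis of $\mathcal L$. These have independent differentials at $\theta^0$, because $\operatorname{rank}J_\gamma=2$. So near $\theta^0$ they define $X$. It remains to show that $l=0$.

Let $a\in\mathcal L$, and put $\eta_i=\sum_{j\le i}a_j/k_j$ and $\eta_0=0$. By \eqref{eq:static}, the function $\operatorname{Im}\sum_j\eta_{\lfloor j/2\rfloor}\ell_j\bar\bF_jz_j$ is constant on $\mathcal S_\omega$, and hence on $X$. Fix a point of $\mathcal S_\omega$ near $\theta^0$. Let $A_i$ be the contribution of link $i$ to this sum, and let $\bd_i\ne\mathbf0$ be its chord. Rotating link $i$ by a unit complex number $t_i$ preserves $\delta$. Therefore $\operatorname{Im}\sum A_it_i$ is constant on $\sum\bd_it_i=\bp$ near $t=1$.

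Choose two non-parallel chords and any third one, and freeze the other links. At least one link is frozen, since $N\ge4$. As $\bp\ne\mathbf0$, we can freeze them so that the sum $\bq$ of the three chosen chords has a non-exceptional length. Eliminate one of the three chords. What remains is an affine function of the other two, with no product term. By Lemma~\ref{le:fourbar} it is constant, so the three ratios $A_i/\bd_i$ agree. Thus all these ratios equal $A_N/\bd_N$. With $\mathbf v=\eta_M\bF_n$, this says that on $\mathcal S_\omega$
\begin{equation}\label{eq:rel}
\ell_{2i-1}(\eta_{i-1}\bF_{2i-1}-\mathbf v)+\ell_{2i}(\eta_i\bF_{2i}-\mathbf v)\,e^{-\mathrm i\delta_i}=0,\qquad 1\le i\le M .
\end{equation}
Note that at most one $\bF_j$ vanishes, because the $\sigma_j$ are distinct.

Suppose that some $\delta_j$ is constant. After scaling, we may take $\eta_i=0$ for $i<j$ and $\eta_i=1$ for $i\ge j$, so that $\mathbf v=\bF_n$. If $\mathbf v=\mathbf0$, then \eqref{eq:rel} at $i=j$ gives $\bF_{2j}=\mathbf0$ as well, which is impossible. So $\mathbf v\ne\mathbf0$. If $j>1$, then \eqref{eq:rel} at $i=1$ gives $\bd_1=\mathbf0$, which is also impossible. If $j=1$, then \eqref{eq:rel} at $i=2$ gives
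\[
\bg\,\big[\ell_3(\sigma_3-\sigma_n)+\ell_4(\sigma_4-\sigma_n)e^{-\mathrm i\delta_2}\big]=0 .
\]
Since $|\delta_2|<\pi$, this forces $\bg=\mathbf0$. Then $i=1$ gives $\mathbf v=\mathbf0$, a contradiction.

So no $\delta_i$ is constant, and for every $a\in\mathcal L$ both brackets in \eqref{eq:rel} vanish. The first bracket at $i=1$ gives $\mathbf v=\mathbf0$. Then $\eta_i\bF_{2i}=\eta_i\bF_{2i+1}=\mathbf0$ for every $i$. Hence $\eta=0$ and $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:zeros}]
Suppose that every point of $\mathcal S_\omega$ near a regular point has a zero. All postures considered in that neighbourhood have only finite, nonzero zeros.

\smallskip\noindent[Case $(\bff,\bg)\ne(\mathbf0,\mathbf0)$].
Eliminating $\lambda\in\Cx\cup\{\infty\}$ shows that the postures with a zero form the common zero set of finitely many trigonometric polynomials. By Lemma~\ref{le:dense}, every posture in an open piece $\mathcal Y$ of $\{\bp(\theta)=\bp\}$ has a zero.

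The vectors $\be_6,\be_7$ are not parallel throughout $\mathcal Y$. Otherwise $d\theta_6-d\theta_7$ lies in the row space of $J$, which forces $\be_1,\be_2,\be_3$ to be parallel throughout $\mathcal Y$. That two-dimensional space would then also contain $d\theta_1-d\theta_2$ and $d\theta_2-d\theta_3$. So, after shrinking $\mathcal Y$, the $\theta_j$ with $j\ne6,7$ are coordinates on it. Freeze those with $j\ge8$ and put $\bq=\bp-\sum_{j\ne5,6,7}\ell_j\be_j$.

For $\sin\delta_1\ne0$, rows 1 and 2 show that $x_1=0$ implies $\bG_1=\mathbf0$. So we may take $x_1=1$. These rows then give $\bG_1$, and row 3 gives $x_2$, as affine functions of $\lambda$. Row 4 becomes a polynomial equation in $\lambda$. We make three observations.
\begin{itemize}
\item The coefficient of $\lambda$ in $k_2x_2$ has mean $-\mu_3\ne0$ over $\theta_3$. Where it is nonzero, row 4 is exactly quadratic in $\lambda$.
\item At the root of $x_2$, row 4 equals $\ell_4\bn_4\cdot\bG_4-k_2$. This has mean $-k_2\ne0$ over $\theta_4$.
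\item $|\bq|$ is not constant in $(\theta_1,\dots,\theta_4)$.
\end{itemize}
Hence, for a dense set of $(\theta_1,\dots,\theta_4)$, there are at most two candidates for $\lambda$, each has $x_2\ne0$, and Lemma~\ref{le:fourbar} applies to $\chi=|\bq-\ell_5\be_5-\ell_6\be_6|^2-\ell_7^2$. One of the candidates is a zero for infinitely many $\theta_5$.

For this candidate, row 5 gives $k_3(x_3-x_2)=-\lambda\mu_5x_2+\mathbf a\cdot\be_5$ with a fixed $\mathbf a\in\Cx^2$. Row 6 is then affine in $\be_5$ and affine in $\be_6$, so it equals $\varkappa\chi$ for a constant $\varkappa$. Comparing product terms gives
\[
-\lambda x_2\ell_5\ell_6(\sigma_5-\sigma_6)\,\be_5\cdot\be_6-\frac{\ell_6}{k_3}(\mathbf a\cdot\be_5)(\bF_6\cdot\be_6)=2\varkappa\,\ell_5\ell_6\,\be_5\cdot\be_6 .
\]
A bilinear form of rank at most one is not a nonzero multiple of the dot product. Thus $2\varkappa=-\lambda x_2(\sigma_5-\sigma_6)$. Comparing constant terms and dividing by $-\lambda x_2\ne0$ gives
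\begin{equation}\label{eq:lam}
\mu_5+\mu_6-\lambda\frac{\mu_5\mu_6}{k_3}=\frac{\sigma_5-\sigma_6}{2}\big(|\bq|^2+\ell_5^2+\ell_6^2-\ell_7^2\big).
\end{equation}

Equation \eqref{eq:lam} defines $\lambda$ as a trigonometric polynomial in $(\theta_1,\dots,\theta_4)$. With this $\lambda$, the determinant of rows 1--4 in $(x_1,x_2,\bG_1)$ vanishes on an open set, and hence identically. Now set $\theta_2=\theta_1$ and $\theta_4=\theta_3$, with $\be_1,\be_3$ not parallel. A nontrivial solution has $(x_1,x_2)\ne0$, by rows 1 and 3. So \eqref{eq:straight} gives $(\lambda-\lambda_1)(\lambda-\lambda_2)=0$, and one factor vanishes identically in $(\theta_1,\theta_3)$. But $\lambda_1$ depends only on $\theta_1$ and $\lambda_2$ only on $\theta_3$, whereas $\lambda$ contains a nonzero multiple of $\be_1\cdot\be_3$ by \eqref{eq:lam}. This is a contradiction.

\smallskip\noindent[Case $\bff=\bg=\mathbf0$].
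Now $\delta=0$ on $\mathcal S_\omega$ and the $\lambda_i$ are nonzero constants. Up to a rotation, rows 1--6 depend only on $(\gamma_2,\gamma_3)$.

This pair covers an open set. Otherwise, at every point some nontrivial combination of $d\gamma_2,d\gamma_3$ lies in the row space of $J_\gamma$. Columns $1$ and $N$ then show that $\be_n$ is parallel to $\bp$. So $\theta_n$ is constant and $d\theta_n$ lies in that row space, which forces the first $M$ links to be parallel throughout. The row space would then contain the three independent forms $d\theta_n,d\gamma_2,d\gamma_3$.

For $\sin\gamma_2\ne0$, \eqref{eq:straight} leaves two possibilities:
\[
\text{(a)}\quad x_1=0,\ x_2=1,\ \lambda=\lambda_2;\qquad\qquad\text{(b)}\quad x_1=1,\ \lambda=\lambda_1 .
\]
In (b), the right side of \eqref{eq:straight} at $i=2$ has degree one in $\cos\gamma_2$. So either (b) occurs for only finitely many $\gamma_2$, or $\lambda_1\ne\lambda_2$ and $x_2$ has degree one in $\cos\gamma_2$. In both (a) and (b), rows 1 and 3 determine $\bG_1$.

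For all but finitely many $\gamma_2$ in an interval, one of these two solutions must extend to rows 5 and 6 for infinitely many $\gamma_3$. Insert $x_3$ from row 5 into \eqref{eq:straight} at $i=3$. The result is affine in $\bn_5$, so the coefficient of $\bn_5$ vanishes:
\[
\frac{\mu_6\ell_5}{\ell_6k_3}(\lambda_3-\lambda)\,\bG_5=\lambda(\sigma_5-\sigma_6)\,\bu_5 .
\]
Since $\bG_5=\bG_4-\lambda(\sigma_4-\sigma_5)\bu_5$, this is a nontrivial linear relation between $\bG_4$ and $\bu_5$, with coefficients independent of $\gamma_2$. In (a), $\bG_4$ is a nonzero multiple of $\be_1$ and $\bu_5=\ell_4\bn_3$, so $\cos\gamma_2=0$. In (b),
\begin{align*}
\bn_1\cdot\bG_4&=k_1/\ell_1-\lambda\ell_2(\sigma_2-\sigma_4)-\lambda\ell_3(\sigma_3-\sigma_4)\cos\gamma_2,\\
\bn_1\cdot\bu_5&=\ell_2+(\ell_3+\ell_4x_2)\cos\gamma_2
\end{align*}
have degrees exactly one and two in $\cos\gamma_2$. Either way the relation holds for only finitely many $\gamma_2$, a contradiction.
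\end{proof}

\section{Unified control strategy}

The controller measures $\theta,\dot\theta,\bff$, and knows the geometry, the inertia and $\bg$. It does not know $W$. The design is made for compact sets $\Omega_0\subset\Omega$ of initial and admissible operating points, which include the possible values of $k$.
\begin{itemize}
\item[A1.] On a contractible open set $\mathcal O\supset\Omega$ there is a smooth map $\bar\theta$ such that $\bar\theta(\omega)$ is a regular point of $\mathcal S_\omega$.
\item[A2.] For $\omega\in\Omega_0$, the force is zero and $\bar\theta(\omega)$ is zero-free. For each $i$, either $\delta_i\ne0$ in all these postures, or $k_i$ is known and $\hat k_i(0)=k_i$.
\end{itemize}
Assumption A1 asks for a nonsingular solution of the pseudo-static inverse kinematics. By Theorem~\ref{th:zeros}, an arbitrarily small self-motion makes any given regular starting posture zero-free.

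A task consists of references $\bp_r,\bff_r$ and an orthogonal projector $\Pi$ onto the force-controlled directions; put $\Pi^\perp=I-\Pi$. Motion control is $\Pi=0$, force vector control is $\Pi=I$, and hybrid control is $\operatorname{rank}\Pi=1$. Let $\Lambda=(JB^{-1}J^\top)^{-1}$, and let $\kappa,D,\nu,\Gamma$ be positive scalars. The control law is
\begin{subequations}\label{eq:control}
\begin{align}
\bff_c&=\kappa(\bc-\bp),\qquad \dot\bc=\nu\big[\Pi\bff_r+\kappa\Pi^\perp(\bp_r-\bc)-\bff_c\big],\label{eq:outer}\\
\tau&=J_I^+\Big[JB^{-1}(\mathcal C\dot\theta+\nabla U_{\hat k})-\dot J\dot\theta+\Lambda^{-1}\big(\bff_c-D\dot\bp-\tfrac12\dot\Lambda\dot\bp\big)\Big]+(I-J_I^+J_I)\,v .\label{eq:torque}
\end{align}
\end{subequations}
As in \cite{deCos}, force is regulated by moving a position reference, here $\bc$. The input $v$ is designed in Section~\ref{se:self}.

The adaptive law uses generalised momenta, as in \cite{DeLuca}. Let $T$ be the kinetic energy and $U_0$ the gravity potential. With $\varpi=R^\top B\dot\theta$ and $\psi=R^\top(\partial_\theta T-\nabla U_0-J^\top\bff)$, set
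\begin{equation}\label{eq:adapt}
\hat k_i=\chi_i-\Gamma\delta_i\varpi_i,\qquad \dot\chi_i=\Gamma\big(\dot\delta_i\varpi_i+\delta_i\psi_i-\hat k_i\delta_i^2\big).
\end{equation}
Since $\dot\varpi_i=\psi_i-k_i\delta_i$, we obtain, also through impacts,
\begin{equation}\label{eq:ktilde}
\dot{\tilde k}_i=-\Gamma\delta_i^2\tilde k_i,\qquad \int(\tilde k_i\delta_i)^2dt\le\frac{\tilde k_i(0)^2}{2\Gamma}.
\end{equation}
Substituting \eqref{eq:torque} in \eqref{eq:dyn} gives, for every $v$,
\begin{equation}\label{eq:tip}
\Lambda\ddot\bp+\tfrac12\dot\Lambda\dot\bp+D\dot\bp=\bff_c-\bff+\bd,\qquad \bd=\Lambda JB^{-1}(\nabla U_{\hat k}-\nabla U_k).
\end{equation}

\begin{rem}
Equation \eqref{eq:tip} describes a passive tip, up to the term $\bd$. The difficulty lies in the other $n-2$ degrees of freedom. They are undamped, they may be buckled, and in a posture with a zero $v$ does not control their linearisation. The unknown environment and stiffness decide which operating points are visited, so such postures cannot in general be planned away.
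\end{rem}

\subsection{Self-motion loop}\label{se:self}

\emph{Internal dynamics.} Fix a compact neighbourhood $\Omega_1\subset\mathcal O$ of $\Omega$. Since $\mathcal O$ is contractible, $\ker J$ has a smooth frame $\Xi(\omega)$ along $\bar\theta$. Put $y=\Xi^\top(\theta-\bar\theta)$. There is $\varrho_1>0$ such that, for $\omega\in\Omega_1$ and near the ball $|\theta-\bar\theta(\omega)|\le\varrho_1$, the pair $(\bp(\theta),y)$ is an analytic chart and $J_I$ has rank two.

Let $\zeta$ consist of $y$ and its momentum $(\partial\theta/\partial y)^\top B\dot\theta$. Then $(\bp,\dot\bp,\zeta)$ are state coordinates. Because $J\,\partial\theta/\partial y=0$, Lagrange's equations for $y$ do not contain $\bff$. In particular, $\zeta$ does not jump at impacts.

Freeze $\omega=(\bp,\bff,k)$ and set $\dot\bp=\mathbf0$, $\bff_c=\bff$ and $\hat k=k$. This leaves a system
\[
\dot\zeta=Z(\zeta,v,\omega),
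\]
which is smooth, analytic in $(\zeta,v)$ and affine in $v$. Each nearby point of $\mathcal S_\omega$ is an equilibrium of it, with $v$ the static torque. Let $(A,L)$ be the linearisation there. We claim that
\begin{equation}\label{eq:hautus}
[\,\varsigma I-A,\ L\,]\ \text{ has full row rank whenever $\varsigma^2$ is not a zero.}
\end{equation}
Indeed, a kernel vector gives an exponential solution of the linearisation, and hence a solution of $(\varsigma^2B+H)\Delta\theta=E\Delta\tau$, $J\Delta\theta=0$. By \eqref{eq:zero}, these $n+2$ equations are independent, so their solutions form a space of dimension $N-2$. The kernel vectors that give the trivial solution are the two-dimensional space of $\Delta v$ annihilated by $I-J_I^+J_I$. So the kernel has dimension at most $N$, which proves \eqref{eq:hautus}.

\smallskip
\emph{Reference motion.} Use a smooth frame of the tangent spaces of $\mathcal S_\omega$ and the implicit function theorem to parametrise $\mathcal S_\omega$ as $\theta(b,\omega)$, for small $b\in\R^{M-1}$. This map is smooth, is analytic in $b$, and has $\theta(0,\omega)=\bar\theta(\omega)$.

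By Theorem~\ref{th:zeros}, every $\omega\in\Omega_1$ has zero-free postures with arbitrarily small $b$. By openness and compactness, finitely many values of $b$ serve all of $\Omega_1$, and so do any values close to them. Hence there is an arbitrarily small trigonometric polynomial loop $b(s)$, with $b(0)=0$, that meets a zero-free posture for every $\omega\in\Omega_1$. We take it so small that all its postures are regular.

By A2, there are $s_0>0$ and a compact neighbourhood $\Omega_0'\subset\Omega_1$ of $\Omega_0$ such that $\theta(b(s),\omega)$ is zero-free on $[0,s_0]\times\Omega_0'$. Take a smooth $S$ with $0\le S(s)\le s$, with $S=0$ near $0$, and with $S(s)=s$ for $s\ge s_0/2$. Let $(\zeta_0,v_0)(s,\omega)$ be the equilibrium of $Z$ at $\theta(b(S(s)),\omega)$. Put
\[
\mathcal P=\big([0,s_0]\times\Omega_0'\big)\cup\big([s_0,\infty)\times\Omega_1\big).
\]
All functions of $s$ below are periodic for $s\ge s_0$, so $\mathcal P$ can be treated as compact.

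The loop is run slowly, with $s=\epsilon t$. For any $m$ there are expansions $(\zeta^\epsilon,v^\epsilon)=\sum_{j=0}^m\epsilon^j(\zeta_j,v_j)$ with
\begin{equation}\label{eq:approx}
\epsilon\,\partial_s\zeta^\epsilon-Z(\zeta^\epsilon,v^\epsilon,\omega)=O(\epsilon^{m+1}).
\end{equation}
To see this, note that at order $j$ the equation prescribes $A\zeta_j+Lv_j$ in terms of lower orders. We solve it with $[A,L]^+$, using \eqref{eq:hautus} at $\varsigma=0$. The corrections vanish near $s=0$, so the reference starts at rest at $\bar\theta$.

\smallskip
\emph{Feedback.} From now on, $(A,L)$ is the linearisation along $(\zeta^\epsilon,v^\epsilon)(\epsilon t,\omega)$, and $\Psi$ is its transition matrix at frozen $\omega$. Define
\[
Q(t,\omega)=\int_t^{t+1}e^{-2(t'-t)}\,\Psi(t,t')L(t')L(t')^\top\Psi(t,t')^\top dt' .
\]
The loop may cross postures with zeros, so $Q$ may degenerate as $\epsilon\to0$. The next lemma shows that it loses only a fixed power of $\epsilon$.

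\begin{lem}\label{le:gram}
There is an integer $r\ge1$, independent of $m$, such that for each $m$ and all small $\epsilon$ one has $\epsilon^rI\le Q\le CI$ whenever $(\epsilon t,\omega)\in\mathcal P$.
\end{lem}
\begin{proof}
The upper bound is clear. Let $d=\dim\zeta$. Following \cite{Silverman}, put $L_0=L$ and $L_{j+1}=-AL_j+\epsilon\,\partial_sL_j$, and let $\Delta=\det\sum_{j<d}L_jL_j^\top$. This is a smooth function of $(s,\omega,\epsilon)$.

At $\epsilon=0$ it does not depend on $m$. It is then nonzero at zero-free postures, by \eqref{eq:hautus} and the Hautus test. So it is nonzero on the first part of $\mathcal P$. On the second part it is analytic in $s$ and, for each $\omega$, not identically zero. By compactness there is an integer $r_0$ with $\sum_{j\le r_0}|\partial_s^j\Delta|\ge c$ on $\mathcal P$. This persists for small $\epsilon$. Taylor's formula and the equivalence of norms on polynomials of degree at most $r_0$ give
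\[
\max_{[s,s+\epsilon]}\Delta\ge c\,\epsilon^{r_0}.
\]

For a unit vector $\eta$, let $h(t')=\eta^\top\Psi(t,t')L(t')$ on $[t,t+1]$. Then $h^{(j)}=\eta^\top\Psi L_j$. The matrices $L_j$ and $\Psi^{\pm1}$ are bounded. Hence $\|h\|_{H^{2d}}\le C$, and the last display gives $\|h\|_{C^{d-1}}^2\ge c\,\epsilon^{r_0}$. Sobolev embedding and interpolation give
\[
\|h\|_{C^{d-1}}^2\le C\|h\|_{H^d}^2\le C\|h\|_{L^2}\|h\|_{H^{2d}} .
\]
Thus $\eta^\top Q\eta\ge c\,\epsilon^{2r_0}$, and $r=2r_0+1$ works.
\end{proof}

We take $m=3r$ and complete the controller with
\begin{equation}\label{eq:v}
v=v^\epsilon-L^\top Q^{-1}(\zeta-\zeta^\epsilon),
\end{equation}
where every term is evaluated at $\hat\omega=(\bp,\bff_c,\hat k)$. The torque is then smooth near the set where $(\epsilon t,\hat\omega)\in\mathcal P$ and $|\theta-\bar\theta(\hat\omega)|\le\varrho_1$. We multiply it by a smooth cut-off that equals one on this set and is eventually periodic in $t$. The controller is now smooth everywhere and involves no contact detection.

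\subsection{Main stability result}

Let $W_\kappa(\bc)=\min_\bq\{W(\bq)+\frac\kappa2|\bq-\bc|^2\}$, with minimiser $\bp^*(\bc)$. Recall that $\bp^*$ is 1-Lipschitz and that $W_\kappa$ is convex and $C^1$, with gradient $\bff^*(\bc)=\kappa(\bc-\bp^*(\bc))$. The pair $(\bp^*,\bff^*)$ is the static position and force produced by the reference $\bc$. Along a motion we write $\omega(t)=(\bp,\bff_c,k)$, with the true $k$.

\begin{thm}[Force and motion control]\label{th:main}
Let $M\ge3$ and assume A1--A2. Fix $\kappa,D,\varrho>0$ and bounds on $\bp_r,\bff_r,\hat k(0)$. There are a loop $b$ and numbers $\epsilon,\iota>0$, all independent of $W$, with the following property. Let $\nu\le\iota$ and $\Gamma\ge1/\iota$. Consider any motion of \eqref{eq:dyn}--\eqref{eq:contact} under \eqref{eq:control}, \eqref{eq:adapt} and \eqref{eq:v}, with piecewise constant references and
\begin{equation}\label{eq:init}
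\bc(0)=\bp(0)\in\arg\min W,\qquad \omega(0)\in\Omega_0,\qquad |\theta(0)-\bar\theta(\omega(0))|+|\dot\theta(0)|\le\iota .
\end{equation}
\begin{itemize}
\item[(i)] As long as $(\bp^*(\bc),\bff^*(\bc),k)\in\Omega$, the states and torques are uniformly bounded and
\[
|\theta-\bar\theta(\omega)|+|\dot\theta|+|\bp-\bp^*(\bc)|\le\varrho .
\]
\item[(ii)] Suppose that this inclusion holds for all $t\ge0$ and that the task is eventually constant. Let $\bar\bff(t)$ be the mean of $\bff$ over $(t,t+h]$, for any fixed $h>0$. Then
\[
\dot\bp\to\mathbf0,\qquad \Pi(\bar\bff-\bff_r)\to\mathbf0,\qquad \Pi^\perp\Big(\bp_r-\bp-\frac2\kappa\bar\bff\Big)\to\mathbf0 .
\]
For $W\in C^1$ the same holds with $\bff$ in place of $\bar\bff$.
\end{itemize}
\end{thm}

Thus the force error vanishes in the force-controlled directions. The position error vanishes in the others if the environment does not push along them.

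\begin{proof}
Put $e=\zeta-\zeta^\epsilon$ and $\rho=(e^\top Q^{-1}e)^{1/2}$, both evaluated at $\omega(t)$. Consider a maximal interval $[0,t_*)$ on which the inclusion in (i) holds and
\begin{equation}\label{eq:boot}
(\epsilon t,\omega)\in\mathcal P,\qquad |\theta-\bar\theta(\omega)|\le\varrho_1,\qquad |\dot\bp|\le1,\qquad \rho\le\epsilon^{2r}.
\end{equation}
On it, $\dot\theta$, $\Lambda^{\pm1}$, $\dot\Lambda$, $\bc$ and $\hat k$ are bounded, and $|\dot\bc|\le C\iota$. No constant below depends on $W$ or $\iota$, and only those written $C_\epsilon$ depend on $\epsilon$.

\smallskip\noindent[Adaptation].
By A2 and the bound on $\dot\theta$, each spring of unknown stiffness keeps $|\delta_i|\ge c$ for a fixed time $t_0$. By \eqref{eq:ktilde}, $|\tilde k(t)|\le Ce^{-c\Gamma\min(t,t_0)}$. Hence, for each fixed $\alpha>0$,
\begin{equation}\label{eq:kconv}
\int_0^te^{-\alpha(t-t')}\big(|\tilde k|+|\tilde k|^2\big)\,dt'\le C\iota .
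\end{equation}
The applied torque, including its cut-off, differs by at most $C_\epsilon|\tilde k|$ from the torque for $\hat k=k$. For that torque the cut-off equals one. So \eqref{eq:tip} holds with a disturbance $|\bd|\le C_\epsilon|\tilde k|$, even while the cut-off is active.

\smallskip\noindent[Tip].
Put $\mathbf z=\bp-\bp^*(\bc)$ and
\[
G=W(\bp)+\frac\kappa2|\bp-\bc|^2-W_\kappa(\bc)\ge\frac\kappa2|\mathbf z|^2 .
\]
The following inequalities hold between measures. By \eqref{eq:tip} and the second part of \eqref{eq:contact},
\[
\frac{d}{dt}\Big(\tfrac12\dot\bp^\top\Lambda\dot\bp+G\Big)\le-D|\dot\bp|^2+\dot\bp\cdot\bd-\kappa\,\mathbf z\cdot\dot\bc .
\]
The first part of \eqref{eq:contact} with $\bq=\bp^*$ gives $\mathbf z\cdot(\bff_c-\bff)\le-G$. Therefore
\[
\frac{d}{dt}\big(\mathbf z^\top\Lambda\dot\bp\big)\le-G+C|\dot\bp|\big(|\dot\bp|+|\dot\bc|\big)+C|\mathbf z|\big(|\dot\bp|+|\bd|\big).
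\]
For a small fixed $\beta>0$, the function $V=\frac12\dot\bp^\top\Lambda\dot\bp+G+\beta\,\mathbf z^\top\Lambda\dot\bp$ is comparable to $|\dot\bp|^2+G$. By Young's inequality,
\begin{equation}\label{eq:V}
\dot V\le-cV+C|\dot\bc|^2+C|\bd|^2 .
\end{equation}
Since $G(0)=0$, we have $V(0)\le C\iota^2$. With \eqref{eq:kconv} this gives
\begin{equation}\label{eq:small}
|\dot\bp|+|\mathbf z|+|\dot\omega|\le C_\epsilon\sqrt\iota .
\end{equation}

\smallskip\noindent[Internal motion].
The equation for $\zeta$ does not contain $\bff$. By \eqref{eq:approx}, Lemma~\ref{le:gram} and the fact that $Z$ is affine in $v$,
\[
\dot e=(A-LL^\top Q^{-1})e+w,\qquad |w|\le C\epsilon^{-r}\rho^2+C\epsilon^{3r+1}+C_\epsilon\big(|\dot\omega|+|\tilde k|\big).
\]
Here $|\dot\bp|\le|\dot\omega|$ has been used. Differentiating the definition of $Q$ gives $\partial_tQ\ge AQ+QA^\top+2Q-LL^\top$. So the linear part, at frozen $\omega$, contributes at most $-\rho$ to $\dot\rho$. Hence
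\[
\dot\rho\le-\rho+\epsilon^{-r/2}|w|+C_\epsilon|\dot\omega| .
\]
Since $\rho\le\epsilon^{2r}$, the quadratic term in $w$ contributes at most $C\epsilon^{r/2}\rho$. This is at most $\rho/2$ for small $\epsilon$. Also $\rho(0)\le C_\epsilon\iota$. Integrating with \eqref{eq:kconv} and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:rho}
\rho\le C\epsilon^{5r/2+1}+C_\epsilon\sqrt\iota .
\end{equation}

Choose first the amplitude of $b$, then $\epsilon$, and then $\iota$, sufficiently small. By \eqref{eq:small} and \eqref{eq:rho}, the last two conditions in \eqref{eq:boot} hold with a margin. Moreover
\[
|\theta-\bar\theta(\omega)|+|\dot\theta|\le\sup|\theta(b(s),\omega)-\bar\theta(\omega)|+C\epsilon+C_\epsilon\sqrt\iota,
\]
which gives the second condition and the estimate in (i). Finally, $\omega(t)$ is within $C_\epsilon\sqrt\iota$ of $\Omega$, and for $t\le s_0/\epsilon$ it is within $C_\epsilon\sqrt\iota$ of $\Omega_0$. So the first condition also holds with a margin.

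At an impact, $\theta,\omega,\zeta$ are continuous and $V$ does not increase. So \eqref{eq:boot} cannot fail at $t_*$, and (i) follows.

\smallskip\noindent[Convergence].
For $t\ge t_0$, $|\tilde k|\le Ce^{-c/\iota}$. By the margins just obtained, the cut-off then equals one, and $\bd$ is given by \eqref{eq:tip}. Hence $\bd\in L^2$ by \eqref{eq:ktilde}. Let
\[
\phi(\bc)=\frac\kappa2|\Pi^\perp(\bc-\bp_r)|^2-\bc\cdot\Pi\bff_r,
\]
so that $\dot\bc=-\nu(\bff_c+\nabla\phi)$. Once the task is constant,
\[
\frac{d}{dt}\Big(\tfrac12\dot\bp^\top\Lambda\dot\bp+W(\bp)+\frac\kappa2|\bp-\bc|^2+\phi(\bc)\Big)\le-\frac{|\dot\bc|^2}{\nu}+\frac{|\bd|^2}{4D}.
\]
The bracket is bounded below, since $\bp$ and $\bc$ are bounded and $W$ has a minimum. Thus $\dot\bc\in L^2$. As $\dot\bc$ is Lipschitz, $\dot\bc\to\mathbf0$. By \eqref{eq:V}, $V\to0$, so $\dot\bp\to\mathbf0$ and $\mathbf z\to\mathbf0$.

By \eqref{eq:outer}, $\dot\bc\to\mathbf0$ is the claim with $\bff_c$ in place of $\bar\bff$. Integrating \eqref{eq:tip} over $(t,t+h]$ gives $\bar\bff-\bff_c\to\mathbf0$. If $W\in C^1$, then $\bff-\bff_c=\nabla W(\bp)-\nabla W(\bp^*)+\kappa\mathbf z\to\mathbf0$.
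\end{proof}

The inclusion in Theorem~\ref{th:main} can be checked on a planar gradient flow, which involves no dynamics of the arm. Let the task be a piecewise constant function of $\nu t$, with finitely many changes. Its \emph{static path} is the solution of
\begin{equation}\label{eq:nominal}
\frac{d\bc}{d(\nu t)}=-\nabla(W_\kappa+\phi)(\bc),\qquad \bc(0)=\bp(0).
\end{equation}

\begin{cor}[Mixed missions]\label{co:mission}
In the setting of Theorem~\ref{th:main}, take a family of data $(W,\bp(0),k)$ that is compact when $W$ is represented by $\nabla W_\kappa$ under locally uniform convergence. Suppose that, for each member, the final $W_\kappa+\phi$ has a unique minimiser. Suppose also that, along the static path, $(\bp^*,\bff^*,k)$ stays in a compact subset of the interior of $\Omega$. Then, for small $\varrho$, every motion satisfying \eqref{eq:init} keeps the inclusion in (i), and (ii) holds for every such motion on $[0,\infty)$. One controller serves the whole family.
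\end{cor}
\begin{proof}
While the inclusion holds, $\bc$ solves \eqref{eq:nominal} up to an error $|\bff_c-\bff^*|\le\kappa\varrho$. Fix one member of the family. Its static path converges to the minimiser. By convexity, the final vector field points strictly inwards on every small circle about that point. So a small disc is invariant under all small perturbations of the field. The static path enters this disc in finite time, and until then Gronwall's inequality keeps perturbed paths close to it. Nearby members of the family are further small perturbations, and compactness finishes the proof.
\end{proof}

\begin{rem}
Flat unilateral walls with gap in a compact interval and stiffness $k_e\in[k_0,\infty]$ form a compact family, since $W_\kappa$ is a wall of stiffness $\kappa k_e/(\kappa+k_e)$. So the approach, press and retreat mission of \cite{deCos} is covered from soft to rigid contact, provided its static path is admissible. The tip velocity tends to zero, while the joints keep an arbitrarily small, slow self-motion. If $\bar\theta$ is zero-free on all of $\Omega$, one may take $b\equiv0$, and the controller is time-invariant.
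\end{rem}

\section{Application results}

Two scenarios show what the theorem adds and why redundancy is needed. Both are analytical, and both have $\bg=\mathbf0$.

\subsection{Contact force scenario (beyond buckling)}

Let $\bff=F\bt$, with $\bt$ a unit vector, and put
\[
h(\bp)=\min_i(\ell_{2i}+\ell_{2i+1})-\Big(\sum_j\ell_j-\bt\cdot\bp\Big).
\]
This is positive when the arm is sufficiently extended along $\bt$.

\begin{prop}[Limit of the pseudo-static approach]\label{pr:barrier}
Let $M\ge3$, $h(\bp)>0$ and $F>4\max_ik_i/h(\bp)$. With the motors locked, every point of $\mathcal S_\omega$ is exponentially unstable, for every contact stiffness matrix $K_e$.
\end{prop}
\begin{proof}
Since $\sum_j\ell_j(1-\bt\cdot\be_j)=\sum_j\ell_j-\bt\cdot\bp$, we have $\bt\cdot(\ell_{2i}\be_{2i}+\ell_{2i+1}\be_{2i+1})\ge h$ for each $i$. As $M\ge3$, there is $x\ne0$ with $JRx=0$. For it,
\[
x^\top R^\top(H+J^\top K_eJ)Rx\le\sum_ik_i(x_i-x_{i-1})^2-Fh|x|^2<0 .
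\]
So the linearisation of the locked arm has a positive real eigenvalue.
\end{proof}

A kinematic loop of small gain leaves this eigenvalue in the right half-plane. Adding a function of $\gamma$ to the potential does not remove the negative direction either.

Now take $\delta=0$, and let link $i$ make a small nonzero angle $\alpha_i$ with $\bt$, where
\begin{equation}\label{eq:zigzag}
\ell_{2i}\sin\alpha_i+\ell_{2i+1}\sin\alpha_{i+1}=0,\qquad1\le i\le M .
\end{equation}
In this zigzag, all elastic joints lie on the line through the tip $\bp_0$ along $\bt$. For small angles, $h(\bp_0)>0$.

\begin{prop}[Arbitrarily large forces]\label{pr:any}
Let $M\ge3$, let $k$ be known, and let the numbers $P_i/\cos\alpha_i$ be distinct. For every $F_r>0$ there are $k_0$, a starting posture arbitrarily close to the zigzag, and one controller that regulates the force to $F_r\bt$ in the sense of Theorem~\ref{th:main}. It does so against every frictionless wall normal to $\bt$ that has a small enough gap and stiffness in $[k_0,\infty]$.
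\end{prop}
\begin{proof}
By \eqref{eq:zigzag}, the zigzag solves \eqref{eq:static} for every $\bff=F\bt$. We show that it is always regular. Consecutive links are not parallel, so $\operatorname{rank}J_\gamma=2$. At $\lambda=\infty$, the leading terms of \eqref{eq:straight} give $x=0$ by induction, and then $\bw=\mathbf0$.

At $\lambda=0$, \eqref{eq:straight} reads $(P_i-F\cos\alpha_i)(x_i-x_{i-1})=0$. So a nonzero $x$ has a single jump, say from $0$ to $1$ at link $i$. Row $2i-1$ then gives $\bn_{2i}\cdot\bw=k_i/\ell_{2i-1}$. If $i\ge3$, the rows of links 1 and 2 give $\bw=\mathbf0$, a contradiction. If $i\le2$, the rows of links 3 and 4 show that $\bw$ is $\bff$ rotated by $\pi/2$. Then $\bn_{2i}\cdot\bw=F\cos\alpha_i=P_i>k_i/\ell_{2i-1}$, again a contradiction.

The implicit function theorem now gives A1 on a convex neighbourhood of the segment $\{(\bp_0,F\bt,k):0\le F\le F_r\}$. By Theorem~\ref{th:zeros}, replacing $\bar\theta$ by $\theta(b,\cdot)$ for a suitable small constant $b$ gives A2. Take $\Pi=\bt\bt^\top$, $\bff_r=F_r\bt$ and $\bp_r=\bp_0$. Along the static path, $\bff^*$ increases along $\bt$ from $\mathbf0$ to $F_r\bt$, and $|\bp^*-\bp_0|$ is at most the gap plus $F_r/k_0$. Corollary~\ref{co:mission} applies.
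\end{proof}

The arm of \cite{deCos} has $M=3$, equal springs, and $\ell_{2i-1}=4.8$\,cm, $\ell_{2i}=6.2$\,cm for $i\le3$. By \eqref{eq:zigzag}, the numbers $\cos\alpha_1,\cos\alpha_2,\cos\alpha_3$ are distinct. So both propositions apply to its model, taken with slender segments in a horizontal plane.

\subsection{Non-redundant scenario}

Theorem~\ref{th:zeros} fails for $M=1$, and so does stabilisability. Take $\delta_1=0$ and $0<|\gamma_2|<\pi/2$. Let $\bff$ point along $\mathbf a=\ell_2\be_2+\ell_3\be_3$, so that the posture is an equilibrium. By \eqref{eq:row} and \eqref{eq:straight}, its only zero is $\lambda_1$, with $x_1=1$ and a real $\bw$.

Choose $|\bff|$ so that $\lambda_1$ is small and positive. The equilibrium is then regular and isolated. Also $\be_1\cdot\bff$ is close to $P_1$, so $\bff\cdot\mathbf a>k_1$ and
\[
\bw\cdot JR=-R^\top(\lambda_1B+H)R=\bff\cdot\mathbf a-k_1-\lambda_1R^\top BR>0 .
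\]
Hence there is a positive definite $K_e$ with $K_eJR=\bw$. In an environment with this stiffness, the linearised coordinate $\eta=R^\top B\Delta\theta$ obeys $\ddot\eta=\lambda_1\eta$ for all torques. No $C^1$ time-invariant or periodic feedback, static or dynamic, stabilises this equilibrium.

\section{Conclusions}

For planar alternating arms with at least three elastic joints and nondegenerate inertia, buckling and lack of damping do not restrict slow force and motion tasks. From a suitable starting posture, regular pseudo-static feasibility suffices, and one smooth adaptive controller works from soft to rigid convex contact. The reason is that no regular self-motion consists entirely of postures with invariant zeros.

The guarantee is local in the initial state and uses an exact inertial model. The admissible speeds and initial errors have not been estimated and may be very small. Dry friction, robustness to inertial errors and the case of two elastic joints remain open.

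\begin{thebibliography}{99}\small
\bibitem{Abban} H. Abban, Z. Li, J. Schicho, An algebraic study of linkages with helical joints, arXiv:1312.1060.
\bibitem{Albu} A. Albu-Sch\"affer, C. Ott, G. Hirzinger, Constructive energy shaping based impedance control for a class of underactuated Euler--Lagrange systems, Proc. IEEE ICRA, 2005.
\bibitem{Ax} J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252--268.
\bibitem{Borja} P. Borja, A. Dabiri, C. Della Santina, Energy-based shape regulation of soft robots with unactuated dynamics dominated by elasticity, Proc. IEEE RoboSoft, 2022.
\bibitem{Cheng} V. H. L. Cheng, A direct way to stabilize continuous-time and discrete-time linear time-varying systems, IEEE Trans. Automat. Control 24 (1979).
\bibitem{Coron} J.-M. Coron, Control and Nonlinearity, AMS, 2007.
\bibitem{CoronTrelat} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004).
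\bibitem{deCos} C. R. de Cos, J. \'A. Acosta, Unified force and motion adaptive-integral control of flexible robot manipulators, arXiv:2309.10199.
\bibitem{DeLuca} A. De Luca, A. Albu-Sch\"affer, S. Haddadin, G. Hirzinger, Collision detection and safe reaction with the DLR-III lightweight manipulator arm, Proc. IEEE/RSJ IROS, 2006.
\bibitem{Eppinger} S. D. Eppinger, W. P. Seering, Three dynamic problems in robot force control, IEEE Trans. Robot. Autom. 8 (1992).
\bibitem{Gandhi} P. S. Gandhi, P. Borja, R. Ortega, Energy shaping control of an inverted flexible pendulum fixed to a cart, arXiv:1605.02991.
\bibitem{Heck} D. Heck, A. Saccon, N. van de Wouw, H. Nijmeijer, Guaranteeing stable tracking of hybrid position--force trajectories for a robot manipulator interacting with a stiff environment, Automatica 63 (2016).
\bibitem{Khatib} O. Khatib, A unified approach for motion and force control of robot manipulators: the operational space formulation, IEEE J. Robot. Autom. 3 (1987).
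\bibitem{Kim} S.-J. Kim, Y.-S. Park, Self-motion utilization for reducing vibration of a structurally flexible redundant robot manipulator system, Robotica 16 (1998).
\bibitem{Konno} A. Konno et al., Configuration-dependent vibration controllability of flexible-link manipulators, Int. J. Robot. Res. 16 (1997) 567--576.
\bibitem{Moreau} J. J. Moreau, Bounded variation in time, in: Topics in Nonsmooth Mechanics, Birkh\"auser, 1988.
\bibitem{Nguyen} L. A. Nguyen, I. D. Walker, R. J. P. de Figueiredo, Dynamic control of flexible, kinematically redundant robot manipulators, IEEE Trans. Robot. Autom. 8 (1992).
\bibitem{Perfetta} V. D. Perfetta, D. Feliu-Talegon, E. Shahabi, C. Della Santina, Reconciling distributed compliance with high-performance control in continuum soft robotics, arXiv:2603.16630.
\bibitem{Pustina} P. Pustina, E. Shahabi, D. Feliu-Talegon, A. De Luca, C. Della Santina, Collocated shape regulation for soft robots, arXiv:2609.27469.
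\bibitem{Siciliano} B. Siciliano, L. Villani, An inverse kinematics algorithm for interaction control of a flexible arm with a compliant surface, Control Eng. Pract. 9 (2001).
\bibitem{Silverman} L. M. Silverman, H. E. Meadows, Controllability and observability in time-variable linear systems, SIAM J. Control 5 (1967).
\end{thebibliography}

\end{document}
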